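# A Short Convergence Proof for Variance Reduced Policy Evaluation with Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation with a smooth, nonlinear approximation of the value function leads to a finite-sum primal-dual problem that is non-convex in the primal variable and strongly concave in the dual variable. Wai, Hong, Yang, Wang and Tang showed that, given $m$ transitions, their nPD-VR algorithm finds an $\epsilon$-stationary point with $\mathcal O(m/\epsilon)$ gradient evaluations. We give a short, self-contained proof of their theorem. It measures progress, gradient error and stationarity against the steps that the algorithm actually takes. The analysis then reduces to one deterministic descent inequality and one triangle inequality for the stored points. The assumptions are unchanged, the constants are smaller, and two explicit conditions on the step sizes suffice.

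## 1 Introduction

Policy evaluation is the task of estimating the value function of a fixed policy in reinforcement learning. With a smooth nonlinear approximation, one may do this by minimizing the mean squared projected Bellman error (MSPBE) [2]. Wai et al. [14] wrote the empirical MSPBE problem in min-max form and proposed nPD-VR, a single-loop primal-dual version of SAGA [3, 12]. Their main theorem bounds a stationarity measure by $\mathcal O(m/K)$ after $K$ iterations.

Their proof compares each stochastic update with the update that an exact gradient would have produced. This leads to estimates for the objective, the dual gradient and the variance that depend on one another and have to be solved together. We avoid this coupling by working with the realized steps. The proof has two ingredients:

- A descent inequality for the objective plus a multiple of the squared dual gradient. It holds for an arbitrary gradient estimate and involves no probability.
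- A bound on the total gradient error in terms of the total squared step length. It involves neither the step sizes nor the primal-dual structure.

Together they give [14, Theorem 1] at full strength. The only outside facts needed are textbook properties of projections, smooth functions and strongly concave functions.

**Related Work** We know of no proof of this theorem other than the original. For related algorithms, the usual analysis goes through the function $\Phi(\theta)=\max_w\mathcal L(\theta,w)$, where $\mathcal L$ is the min-max objective; see Lin et al. [6], Qiu et al. [11] and, recently, Li et al. [5]. Zhu et al. [15] give a short analysis of SAGA for minimization, based on a high-probability bound on the age of the stored gradients.

Several ideas used here come from earlier work. Our potential is the merit function that Ma et al. [9] use for deterministic, unconstrained min-max problems. Seung [13] combined the objective with squared gradients in continuous time, and [14], building on Lu et al. [7], telescopes the two terms of the potential separately. Bounding both the decrease and the stationarity measure by step lengths is the scheme of Attouch et al. [1]. Driggs et al. [4] bound the summed errors of SAGA-type estimators by summed squared steps. Taking norms of whole sequences is familiar from small-gain arguments, e.g., [10]. Our contribution is the short proof obtained by fitting these ideas to the projected, stochastic primal-dual iteration.

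**Organization** §2 and §3 recall the problem and the algorithm. §4 states the theorem and derives it from two lemmas, which are proved in Appendices A and B. §5 gives two extensions.

## 2 Policy Evaluation and Nonlinear Function Approximation

Let $s_1,a_1,\dots,s_m,a_m,s_{m+1}$ be a trajectory of a Markov decision process under the given policy, with reward $\mathcal R$ and discount factor $\gamma$. The value function is approximated by a smooth family $\{V_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and convex. The problem studied in [14] is

$$
\min_{\theta\in\Theta}\max_{w\in\mathbb R^d}\ \mathcal L(\theta,w):=\frac1m\sum_{i=1}^m\mathcal L_i(\theta,w), \tag{1}
$$

where

$$
\mathcal L_i(\theta,w)=\big(\mathcal R(s_i,a_i)+\gamma V_\theta(s_{i+1})-V_\theta(s_i)\big)\langle w,\nabla_\theta V_\theta(s_i)\rangle-\tfrac12\langle w,\nabla_\theta V_\theta(s_i)\rangle^2 .
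$$

This formula plays no further role: the analysis applies to any differentiable $\mathcal L_i$ satisfying the assumptions of §4. We write $z=(\theta,w)$ and $\nabla=(\nabla_\theta,\nabla_w)$. The subscripts $\theta$ and $w$ denote the two blocks of a vector, $\|\cdot\|$ is the Euclidean norm, and $\mathcal P_\Theta$ is the projection onto $\Theta$.

## 3 The Variance Reduced Primal-Dual Algorithm

The method stores one past iterate $z_i^{(k)}$ for each sample $i$.

---

**Algorithm 1** nPD-VR [14].

**Input:** step sizes $\alpha,\beta>0$ and a point $z^{(0)}\in\Theta\times\mathbb R^d$. Set $z_i^{(0)}=z^{(0)}$ for all $i$.

**For** $k=0,\dots,K-1$:

1. Draw fresh independent indices $i_k,j_k$, uniformly from $\{1,\dots,m\}$.
2. Form the gradient estimate
$$
\widetilde{\mathsf G}^{(k)}=\nabla\mathcal L_{i_k}(z^{(k)})-\nabla\mathcal L_{i_k}(z_{i_k}^{(k)})+\frac1m\sum_{i=1}^m\nabla\mathcal L_i(z_i^{(k)}). \tag{2}
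$$
3. Take the step
$$
\theta^{(k+1)}=\mathcal P_\Theta\{\theta^{(k)}-\beta\widetilde{\mathsf G}_\theta^{(k)}\},\qquad w^{(k+1)}=w^{(k)}+\alpha\widetilde{\mathsf G}_w^{(k)}. \tag{3}
$$
4. Set $z_{j_k}^{(k+1)}=z^{(k)}$, and $z_i^{(k+1)}=z_i^{(k)}$ for $i\ne j_k$.

**Return** $z^{(\tilde K)}$, with $\tilde K$ uniform on $\{1,\dots,K\}$ and independent of the run.

---

The average in (2) is maintained incrementally. After $m$ initial gradient evaluations, each iteration therefore needs only $\mathcal O(1)$ more.

## 4 Convergence Analysis

The following are the three assumptions of [14].

**Assumption 1.** *The function $\mathcal L(\theta,\cdot)$ is $\mu$-strongly concave for every $\theta\in\Theta$.*

**Assumption 2.** *There is a compact convex set $\mathsf W\subset\mathbb R^d$ such that all iterates lie in $\Theta\times\mathsf W$.*

**Assumption 3.** *For every $i$ and all $z,z'\in\Theta\times\mathsf W$,*

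$$
\begin{aligned}
\|\nabla_\theta\mathcal L_i(z)-\nabla_\theta\mathcal L_i(z')\|&\le L_\theta\big(\|\theta-\theta'\|+\|w-w'\|\big),\\
\|\nabla_w\mathcal L_i(z)-\nabla_w\mathcal L_i(z')\|&\le L_w\big(\|\theta-\theta'\|+\|w-w'\|\big).
\end{aligned}
$$

Put

$$
L:=\sqrt{2(L_\theta^2+L_w^2)},\qquad \kappa:=\max\{1,\sqrt2L_w/\mu\}.
$$

On $\Theta\times\mathsf W$, the gradients $\nabla\mathcal L_i$ and $\nabla\mathcal L$ are then $L$-Lipschitz, and $\nabla_w\mathcal L$ is also $\mu\kappa$-Lipschitz.

**Summary of Main Results** As in [14], stationarity is measured by

$$
\mathcal G(z):=\frac1{\beta^2}\big\|\mathcal P_\Theta\{\theta-\beta\nabla_\theta\mathcal L(z)\}-\theta\big\|^2+\|\nabla_w\mathcal L(z)\|^2,
$$

and $F^{(K)}:=\mathbb E[\mathcal L(z^{(0)})-\mathcal L(z^{(K)})]$.

---

**Theorem 1.** *Let Assumptions 1–3 hold, and let*

$$
0<\alpha\le\frac1{30\,m\kappa L},\qquad 0<\beta\le\frac{\alpha}{16\kappa^2}. \tag{4}
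$$

*For every $K\ge1$, the number $B:=F^{(K)}+\frac1\mu\|\nabla_w\mathcal L(z^{(0)})\|^2$ is nonnegative, and*

$$
\mathbb E\big[\mathcal G(z^{(\tilde K)})\big]\le\frac{3B}{K\beta}
\le\frac{F^{(K)}+\frac4\mu\big(3+2m(2L_w^2\alpha+L_\theta^2\beta)\big)\|\nabla_w\mathcal L(z^{(0)})\|^2}{K\min\{\alpha,\beta/4\}}. \tag{5}
$$

*The same holds if $\tilde K$ is uniform on $\{0,\dots,K-1\}$.*

---

The largest step sizes allowed by (4) are both of order $1/m$, and the outer inequality in (5) is then exactly [14, Theorem 1]. That theorem is stated for $\tilde K\in\{1,\dots,K\}$, while its proof averages over $\{0,\dots,K-1\}$, so we cover both ranges.

By compactness, $B$ is bounded uniformly in $K$. Thus $\mathcal O(m/\epsilon)$ gradient evaluations give $\mathbb E[\mathcal G]\le\epsilon$, when this bound and $\mu,L_\theta,L_w$ are regarded as constants. Appendix C compares (4) with the step sizes of [14].

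**Comparison to Prior Work** The proof in [14] uses four lemmas and a proximal inequality from [12]. It bounds the distance to the stored points by dual gradients, and the dual gradients by that distance. Closing these estimates takes five step size conditions and a separate argument that they are compatible. In the proof below, the two lemmas are independent and are combined once. No descent estimate passes through an exact-gradient iterate, and there is no contraction recursion for the dual gradient. The two conditions in (4) are visibly compatible.

The route through $\Phi$ in [6, 11] needs Lipschitz continuity of the maximizer $w^\star(\theta)$, smoothness of $\Phi$, and a recursion for $\|w^{(k)}-w^\star(\theta^{(k)})\|^2$, in addition to descent and variance estimates. We need none of these three steps, since the maximizer never appears.

### 4.1 Proof

Define the step, the gradient error and the weighted squared step length by

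$$
u^{(k)}:=z^{(k+1)}-z^{(k)},\qquad e^{(k)}:=\widetilde{\mathsf G}^{(k)}-\nabla\mathcal L(z^{(k)}),\qquad D^{(k)}:=\frac{\|u_\theta^{(k)}\|^2}{\beta}+\frac{\|u_w^{(k)}\|^2}{\alpha}.
$$

For a random sequence $x=(x^{(k)})$ we use the $L^2$ norm

$$
\|x\|_K:=\Big(\sum_{k=0}^{K-1}\mathbb E\|x^{(k)}\|^2\Big)^{1/2}.
$$

All such norms below are finite, because a run has finitely many possible outcomes.

**Key Lemmas** The dual step raises $\mathcal L$ by about $\|u_w\|^2/\alpha$. By strong concavity, it lowers $\frac1\mu\|\nabla_w\mathcal L\|^2$ by at least twice that amount, up to error terms. The first lemma makes this precise for the potential

$$
\Psi(z):=\mathcal L(z)+\frac1\mu\|\nabla_w\mathcal L(z)\|^2 .
$$

**Lemma 1.** *Under Assumptions 1–3, if $\beta\le\alpha/(16\kappa^2)$, then every step of every run satisfies*

$$
\Psi(z^{(k+1)})-\Psi(z^{(k)})\le-\frac34D^{(k)}+3\kappa\Big(\|e^{(k)}\|\,\|u^{(k)}\|+\frac L2\|u^{(k)}\|^2\Big). \tag{6}
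$$

The second lemma reflects the fact that a stored point is replaced after $m$ iterations on average.

**Lemma 2.** *Under Assumptions 2 and 3, for any step sizes,*

$$
\|e\|_K\le2mL\,\|u\|_K. \tag{7}
$$

**Proof of Theorem 1** Let $S:=\sum_{k=0}^{K-1}\mathbb E[D^{(k)}]$. Since $\beta\le\alpha$, we have $\|u\|_K^2\le\alpha S$. Since $\Psi\ge\mathcal L$, we have $\mathbb E[\Psi(z^{(0)})-\Psi(z^{(K)})]\le B$. Sum (6) and take expectations. The Cauchy–Schwarz inequality, (7) and (4) give

$$
\frac34S\le B+3\kappa\Big(2m+\frac12\Big)L\|u\|_K^2\le B+\frac{15}{2}m\kappa L\alpha\,S\le B+\frac14S .
$$

Hence

$$
0\le S\le2B. \tag{8}
$$

It remains to bound $\mathcal G$ by step lengths. Let $z=(\theta,w)$ be either $z^{(k)}$ or $z^{(k+1)}$, and consider the map

$$
r(\mathsf G):=\Big(\tfrac1\beta\big(\mathcal P_\Theta\{\theta-\beta\mathsf G_\theta\}-\theta\big),\ \mathsf G_w\Big).
$$

It is $1$-Lipschitz because $\mathcal P_\Theta$ is nonexpansive, and $\mathcal G(z)=\|r(\nabla\mathcal L(z))\|^2$. Moreover,

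$$
\big\|\mathcal P_\Theta\{\theta-\beta\widetilde{\mathsf G}^{(k)}_\theta\}-\theta\big\|\le\|u_\theta^{(k)}\|.
$$

For $\theta=\theta^{(k)}$ this is an equality. For $\theta=\theta^{(k+1)}=\mathcal P_\Theta\{\theta^{(k)}-\beta\widetilde{\mathsf G}_\theta^{(k)}\}$ it is nonexpansiveness again. As $\widetilde{\mathsf G}^{(k)}_w=u_w^{(k)}/\alpha$ and $\beta\le\alpha$, we get $\|r(\widetilde{\mathsf G}^{(k)})\|^2\le D^{(k)}/\beta$. Therefore

$$
\sqrt{\mathcal G(z)}\le\|r(\widetilde{\mathsf G}^{(k)})\|+\|\widetilde{\mathsf G}^{(k)}-\nabla\mathcal L(z)\|\le\sqrt{D^{(k)}/\beta}+\|e^{(k)}\|+L\|u^{(k)}\| .
$$

Take the norm $\|\cdot\|_K$ and use (7). For either range of $\tilde K$,

$$
\sqrt{K\,\mathbb E[\mathcal G(z^{(\tilde K)})]}\le\sqrt{S/\beta}+3mL\sqrt{\alpha S}\le(1+3mL\alpha)\sqrt{S/\beta}\le1.1\sqrt{S/\beta}.
$$

Squaring and applying (8) gives the first inequality in (5). For the second, $\min\{\alpha,\beta/4\}=\beta/4$, so the right side of (5) is at least $4B/(K\beta)$, and $B\ge0$ by (8). $\square$

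## 5 Conclusions and Extensions

The convergence of nPD-VR follows from a deterministic descent inequality and the error bound (7). The sampling scheme and the sample size enter only through (7), which has two consequences.

First, the proof of Lemma 2 only needs each of $i_k$ and $j_k$ to be uniform given the past. Their mutual independence, which is used in [14], is unnecessary. Theorem 1 thus also holds for the usual SAGA choice $j_k=i_k$.

Second, the mini-batch speedup suggested in [14, §5] follows. Average (2) over $b$ independent uniform indices, and refresh a uniformly random set of $b$ stored points at each iteration. In Appendix B, the refresh probability becomes $b/m$ and the variance is divided by $b$. This gives $\|e\|_K\le2mb^{-3/2}L\|u\|_K$. For $b=\lceil m^{2/3}\rceil$, the bound $3B/(K\beta)$ therefore holds with $m$ replaced by $1$ in (4), at a total cost of $\mathcal O(m+m^{2/3}/\epsilon)$ gradient evaluations. A better dependence on $m$ is known for methods with recursive estimators [8].

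## A Proof of Lemma 1

Drop the index $k$, write $z^+=z+u$, and put $\rho:=\|e\|\|u\|+\frac L2\|u\|^2$.

The optimality condition for the projection in (3) gives $\langle\widetilde{\mathsf G}_\theta,u_\theta\rangle\le-\|u_\theta\|^2/\beta$, and the dual update gives $\widetilde{\mathsf G}_w=u_w/\alpha$. Since $\nabla\mathcal L$ is $L$-Lipschitz on the convex set $\Theta\times\mathsf W$,

$$
\mathcal L(z^+)-\mathcal L(z)\le\langle\widetilde{\mathsf G}-e,u\rangle+\frac L2\|u\|^2\le-\frac{\|u_\theta\|^2}\beta+\frac{\|u_w\|^2}\alpha+\rho. \tag{9}
$$

Let $h:=\nabla_w\mathcal L(z^+)-\nabla_w\mathcal L(z)$, so that $\|h\|\le\min\{L,\mu\kappa\}\|u\|$. Split this difference at the point $(\theta,w^+)$. Strong concavity in $w$ and the Lipschitz bound in $\theta$ give

$$
\langle h,u_w\rangle\le-\mu\|u_w\|^2+\mu\kappa\|u_\theta\|\|u_w\| .
$$

Using $\nabla_w\mathcal L(z)=u_w/\alpha-e_w$, we obtain

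$$
\begin{aligned}
\frac{\|\nabla_w\mathcal L(z^+)\|^2-\|\nabla_w\mathcal L(z)\|^2}{\mu}
&=\frac{2\langle h,u_w\rangle}{\mu\alpha}+\frac{\langle h,\,h-2e_w\rangle}{\mu}\\
&\le-\frac{2\|u_w\|^2}\alpha+\frac{2\kappa}\alpha\|u_\theta\|\|u_w\|+2\kappa\rho .
\end{aligned} \tag{10}
$$

By the AM–GM inequality, the middle term is at most $\kappa\sqrt{\beta/\alpha}\,D\le D/4$. Adding (9) and (10) therefore gives

$$
\Psi(z^+)-\Psi(z)\le-D+\tfrac14D+(1+2\kappa)\rho\le-\tfrac34D+3\kappa\rho. \qquad\square
$$

## B Proof of Lemma 2

Fix $i$ and let $x_i^{(k)}:=z^{(k)}-z_i^{(k)}$. By step 4 of the algorithm,

$$
x_i^{(0)}=0,\qquad x_i^{(k+1)}=\mathbf 1\{j_k\ne i\}\,x_i^{(k)}+u^{(k)} .
$$

Because $x_i^{(0)}=0$, the norm $\|x_i\|_K$ is at most that of the shifted sequence $(x_i^{(k+1)})$. The event $\{j_k\ne i\}$ has probability $1-1/m$ and is independent of $x_i^{(k)}$. The triangle inequality thus gives

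$$
\|x_i\|_K\le\sqrt{1-\tfrac1m}\,\|x_i\|_K+\|u\|_K\le\Big(1-\frac1{2m}\Big)\|x_i\|_K+\|u\|_K,
$$

so $\|x_i\|_K\le2m\|u\|_K$.

By (2), $e^{(k)}$ is the vector $\nabla\mathcal L_{i_k}(z^{(k)})-\nabla\mathcal L_{i_k}(z_{i_k}^{(k)})$ minus its conditional mean given the past. A variance is at most the second moment, and the stored points, being past iterates, lie in $\Theta\times\mathsf W$. Hence

$$
\|e\|_K^2\le\frac{L^2}m\sum_{i=1}^m\|x_i\|_K^2\le(2mL)^2\|u\|_K^2. \qquad\square
$$

## C Comparison of the Conditions on $\alpha,\beta$

This appendix is not needed for Theorem 1. Suppose $\mathsf W$ has more than one point. Then Assumptions 1 and 3 force $L_w\ge\mu$, so $\kappa^2=2L_w^2/\mu^2$. The explicit conditions (83)–(84) in the supplement of [14] imply

$$
\frac1{m\alpha}\ge12(2L_w^2+L_\theta^2)+\frac{96L_w^2}{\mu^2}\ge6L^2+48\kappa^2\ge30\kappa L,
\qquad
\beta\le\frac{\mu^2\alpha}{48L_w^2}=\frac{\alpha}{24\kappa^2}.
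$$

Every pair of step sizes that they allow therefore satisfies (4).
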